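\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[top=2.25cm,bottom=2.75cm,left=2.75cm,right=2.75cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{float}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\setlist[enumerate,1]{label=(\roman*)}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Int}{int}
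\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\haus}{haus}
\DeclareMathOperator{\WMin}{WMin}
\DeclareMathOperator{\WMax}{WMax}

\title{Computing Stationary Points of Set Optimization Problems with Lipschitzian Set-Valued Mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study set optimization problems ordered by the lower or the upper less relation, with a closed feasible set in $\R^n$ and a Lipschitzian objective mapping whose images are bounded, but possibly infinite and nonconvex. We assume that the problem is bounded below, that a Lipschitz constant is known, and that projections onto the feasible set are available. We construct a randomized descent method whose accumulation points almost surely satisfy the Fermat rule of Bouza, Quintana, Tammer and Tuan in scalarized form, and hence in coderivative form when the images are compact subsets of $\R^m$. The points that satisfy this rule need not form a closed set, so we introduce a closed approximate version of it. For radius $\delta$ and tolerance $\eps$, this version is reached with high probability after $\tilde O(\delta^{-1}\eps^{-3})$ evaluations of the scalarizing functionals and their gradients if the feasible set is convex, and after $\tilde O(\delta^{-1}\eps^{-5})$ in general. These bounds do not depend on any dimension. They grow by a factor of order $n$ if only finite approximations of the images are available. For semialgebraic data with a bounded level set, a variant whose iterates improve on the starting point, though not necessarily on each other, converges almost surely and with finite length.
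\end{abstract}

\noindent{\small\textbf{Key Words:} set optimization, Fermat rule, descent method, stationary point, oracle complexity}

\vspace{2ex}
\noindent{\small\textbf{Mathematics subject classifications (MSC 2020):} 49J53, 90C26, 90C29, 90C60}

\section{Introduction}

In a set optimization problem, each decision is evaluated by a whole set of outcomes in an ordered vector space. Such models appear, for instance, as robust counterparts of uncertain multiobjective problems \cite{EIS}, and the monograph \cite{KTZ} describes many others. They can be read in two ways. The vector approach judges a decision by one favorable outcome. The set approach, which we follow, compares the outcome sets themselves through a preorder such as the lower or the upper less relation.

For Lipschitzian objective mappings, Bouza, Quintana, Tammer and Tuan \cite{BQTT} proved a Fermat rule for both relations. They called the points that satisfy it stationary, and they ended their paper by proposing the search for algorithms that converge to such points. We give such an algorithm for finite dimensional decision spaces. The methods available so far for continuous nonconvex problems belong mainly to three groups:

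\begin{itemize}
\item Derivative free descent methods \cite{Jahn,KK}.

They compare the current image with the images of trial points and need little structure. We know of no theorem stating that their limit points satisfy a Fermat rule.

\item Scalarization and vectorization \cite{EIS,EQR}.

The problem is replaced by scalar or multiobjective problems. Global solutions of these problems, which are in general nonconvex, yield exact or approximate solutions of the original one.

\item First order methods \cite{BQT,RGAV,RGP}.

This line of work began with the steepest descent method of \cite{BQT} and now includes conjugate gradient and proximal gradient methods, among others. It treats mappings $F(x)=\{f^1(x),\dots,f^p(x)\}$ with finitely many selections, each of them smooth or the sum of a smooth and a convex function.
\end{itemize}

To our knowledge, no method with a stationarity guarantee and a complexity bound exists for general Lipschitzian mappings. There is a specific obstacle. The Fermat rule at $\bar x$ is a condition on a scalarizing functional $f_{\bar x}$ that depends on the unknown point $\bar x$, and the subdifferential of this functional is unstable when $\bar x$ moves. In Example \ref{ex}, a strictly descending sequence of exactly stationary points converges to a point that is not stationary. Thus it does not suffice to make each iterate $x_k$ approximately, or even exactly, critical for $f_{x_k}$.

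Our construction draws on the recent theory of scalar Lipschitz minimization, which goes back to Goldstein \cite{Goldstein}. The closest results, and what we take from them, are the following:

\begin{itemize}
\item Randomized methods find a Goldstein $(\delta,\eps)$-stationary point of one fixed function with $\tilde O(\delta^{-1}\eps^{-3})$ oracle calls, in any dimension \cite{Zhang,Davis}. Randomization is needed for this \cite{Jordan}. Our inner loop is the online learning device of Cutkosky, Mehta and Orabona \cite{CMO}, applied to a smoothed function as in \cite{KS}.

\item Several radii are used within one run in \cite{DJ,KL,PSZ}, in order to obtain fast local convergence or anytime guarantees. We return to the large radii for another reason: only conditions with a fixed radius survive the passage from $f_{x_k}$ to $f_{\bar x}$.

\item Grimmer and Jia \cite{GJ} treat Lipschitzian inequality constraints with a function that changes at each iterate, and convex feasible sets are considered, for example, in \cite{DY}. The rule of \cite{BQTT} contains the limiting normal cone to an arbitrary closed set, and normals must not be averaged. We handle this with the distance majorization of \cite{LK}.
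\end{itemize}

Throughout, $F$ is Lipschitzian with a known constant and has bounded images around a closed set $\Omega\subseteq\R^n$. We suppose that we can project onto $\Omega$, that the scalarizing functionals can be evaluated approximately, and that the possible improvement on the starting point $x_0$ is bounded. Our results are as follows.

\begin{enumerate}
\item We introduce an approximate Fermat rule that defines a closed set for each choice of its parameters and gives back the exact rule in the limit (Theorem \ref{thm:closed}).

\item We construct a feasible method along which the images decrease strictly in the set relation. Almost surely, all its accumulation points are stationary. With high probability, it reaches the approximate rule at all of its scales down to $(\delta,\eps)$ simultaneously after $\tilde O(\delta^{-1}\eps^{-3})$ oracle calls for convex $\Omega$, and after $\tilde O(\delta^{-1}\eps^{-5})$ calls for closed $\Omega$ (Theorem \ref{thm:main}). With gradients of the scalarizing functionals, these numbers do not depend on the dimensions or on the size of the images. With finite approximations of the images only, they are multiplied by a factor of order $n$.

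\item For semialgebraic or, more generally, definable data with a bounded level set, a variant of the method converges almost surely, with finite length, to a stationary point (Theorem \ref{thm:tame}). It has the same complexity. Its iterates improve on $F(x_0)$, but need not improve on each other.
\end{enumerate}

A purely asymptotic statement could also be obtained by sampling $\Omega$ exhaustively. The point of (ii) is that exact stationarity in the limit comes from tests whose cost, for convex $\Omega$, has the same order as in the scalar case.

Section \ref{sec:prel} fixes the notation and recalls the results that we use. Section \ref{sec:rule} develops the approximate Fermat rule. In Section \ref{sec:trial}, we show how to find a better point when this rule is violated. The method is analyzed in Section \ref{sec:method}, and definable problems are treated in Section \ref{sec:tame}. Section \ref{sec:concl} lists some questions that remain open.

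\section{Preliminaries}\label{sec:prel}

The space $\R^n$ carries the Euclidean norm, and $\B$ is the closed unit ball of the space at hand. We write $P_\Omega(w)$ for the set of points of $\Omega$ nearest to $w$, and $\haus$ for the Hausdorff distance. The symbol $\tilde O$ hides logarithmic factors. Our standing hypothesis is the following.

\begin{Assumption}\label{a1}
The space $Y$ is a Banach space, $K\subseteq Y$ is a proper, closed, convex and pointed cone, $e\in\Int K$, and $r\in\{l,u\}$. The set $\Omega\subseteq\R^n$ is nonempty and closed, $\delta_0>0$, and $U:=\Omega+3\delta_0\B$. The mapping $F:U\rightrightarrows Y$ has nonempty bounded images and, for some $\ell>0$,
\[
\forall\, x,x'\in U:\quad F(x)\subseteq F(x')+\ell\|x-x'\|\B .
\]
\end{Assumption}

\begin{Definition}
For $A,B\subseteq Y$, the lower and the upper less relations are
\[
A\preceq^{(l)}_K B:\Longleftrightarrow B\subseteq A+K,\qquad
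A\preceq^{(u)}_K B:\Longleftrightarrow A\subseteq B-K .
\]
The strict relations $\prec^{(r)}_K$ are obtained by using $\Int K$ in place of $K$. A point $\bar x\in\Omega$ is a weakly minimal solution of
\begin{equation}\label{sop}
\min_{x\in\Omega}F(x)\tag{$\mathcal{SOP}$}
\end{equation}
if no $x\in\Omega\setminus\{\bar x\}$ satisfies $F(x)\prec^{(r)}_KF(\bar x)$. For a local solution, this is required only near $\bar x$.
\end{Definition}

The functional $\Psi_e(y):=\inf\{t\in\R\mid y\in te-K\}$ is finite, sublinear, $K$-monotone and Lipschitzian. Moreover, $\Psi_e(y)\le0$ means $y\in-K$, and $\Psi_e(y)<0$ means $y\in-\Int K$; see \cite[Proposition 3.1]{BQTT}. We fix a Lipschitz constant $\ell_\Psi$ of $\Psi_e$ and put
\[
L:=\ell\,\ell_\Psi .
\]

We denote by $N(\cdot,\Omega)$ the limiting normal cone and by $D^*$ the limiting coderivative \cite{Mord}. The graph of $N(\cdot,\Omega)$ is closed, and $w-p\in N(p,\Omega)$ whenever $p\in P_\Omega(w)$. For convex $\Omega$, it is the normal cone of convex analysis. If $h$ is Lipschitzian near $x\in\R^n$, its Clarke subdifferential $\partial^\circ h(x)$ is the convex hull of the limits of $\nabla h(x_k)$ along sequences $x_k\to x$, which may be required to avoid any given null set \cite[Theorem 2.5.1]{Clarke}. The mapping $\partial^\circ h$ is locally bounded and has a closed graph, and $\partial^\circ h(x)$ is the convex hull of the limiting subdifferential.

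Let $\xi$ and $\omega$ be uniformly distributed on the unit ball and on the unit sphere of $\R^n$, respectively. The following facts on averaging are classical; see, for example, \cite{Shamir,KS}.

\begin{Lemma}\label{lem:smooth}
Let $h$ be Lipschitzian on $U$ with constant $L$, let $0<\nu\le\delta_0$, and put $h^\nu(w):=\E\,h(w+\nu\xi)$ for $\dist(w,\Omega)<2\delta_0$. Then $h^\nu$ is continuously differentiable and Lipschitzian with constant $L$, $|h^\nu-h|\le L\nu$, and
\begin{equation}\label{eq:grad}
\nabla h^\nu(w)=\E\,\nabla h(w+\nu\xi)=\frac n\nu\,\E\big[h(w+\nu\omega)\,\omega\big].
\end{equation}
\end{Lemma}

The remaining notions are needed only in Section \ref{sec:tame}. The word \emph{definable} refers to a fixed o-minimal structure on the real field \cite{DM}, and the reader may replace it by \emph{semialgebraic}. A set described by a first order formula in definable sets is definable. A definable set-valued mapping has a definable selection. A definable function on $(0,\eta)$ is $C^1$ and monotone on some smaller interval $(0,\eta')$. We also use the projection formula of Bolte, Daniilidis, Lewis and Shiota.

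\begin{Theorem}[\cite{BDLS}]\label{thm:proj}
Let $\varphi:\R^n\to\R\cup\{+\infty\}$ be lower semicontinuous and definable. Then its domain is a finite disjoint union of definable $C^1$ manifolds $\mathcal M$ with the following property: $\varphi|_{\mathcal M}$ is $C^1$ and, for $x\in\mathcal M$, the orthogonal projection of every limiting or Clarke subgradient of $\varphi$ at $x$ onto the tangent space of $\mathcal M$ equals the gradient of $\varphi|_{\mathcal M}$ at $x$.
\end{Theorem}

\section{The Scalarizing Functionals and a Closed Approximate Fermat Rule}\label{sec:rule}

For nonempty bounded sets $A,B\subseteq Y$, let
\[
d_l(A,B):=\sup_{b\in B}\inf_{a\in A}\Psi_e(a-b),\qquad
d_u(A,B):=\sup_{a\in A}\inf_{b\in B}\Psi_e(a-b).
\]
These numbers are finite. The scalarizing functional with reference point $z\in U$ is
\[
f_z(x):=d_r(F(x),F(z))\qquad(x\in U).
\]
It is denoted by $f_{r,z}$ in \cite[Definition 3.4]{BQTT}. Since our reference point moves, we first record how $f_z$ depends on it.

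\begin{Proposition}\label{prop:f}
Suppose that Assumption \ref{a1} holds.
\begin{enumerate}
\item For all nonempty bounded $A,A',B,B'\subseteq Y$,
\[
|d_r(A,B)-d_r(A',B')|\le\ell_\Psi\big(\haus(A,A')+\haus(B,B')\big).
\]
\item For all $x,x',z,z',w\in U$, we have $f_z(z)=0$ and
\[
f_z(x)\le f_w(x)+f_z(w),\qquad |f_z(x)-f_{z'}(x')|\le L\big(\|x-x'\|+\|z-z'\|\big).
\]
\item If $f_z(x)<0$, then $F(x)\prec^{(r)}_KF(z)$.
\end{enumerate}
\end{Proposition}

\begin{proof}
We claim that $d_r(A,C)\le d_r(A,B)+d_r(B,C)$. Let $r=l$, $\eta>0$ and $c\in C$. Choose $b\in B$ with $\Psi_e(b-c)\le d_l(B,C)+\eta$, and then $a\in A$ with $\Psi_e(a-b)\le d_l(A,B)+\eta$. The claim follows from the subadditivity of $\Psi_e$. For $r=u$, start with $a\in A$ and choose first $b$ and then $c$.

Since $\Psi_e\le\ell_\Psi\|\cdot\|$, we also have $d_r(A,B)\le\ell_\Psi\haus(A,B)$. Together with the inequality $d_r(A,B)\le d_r(A,A')+d_r(A',B')+d_r(B',B)$, this proves (i). Furthermore, $d_r(A,A)\le0$ and $d_r(A,A)\le2d_r(A,A)$, so $d_r(A,A)=0$. These facts give (ii). Statement (iii) holds because $\Psi_e(a-b)<0$ means $b-a\in\Int K$.
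\end{proof}

\begin{Definition}\label{def:stat}
A point $\bar x\in\Omega$ is \emph{stationary} for \eqref{sop} if
\begin{equation}\label{eq:stat}
0\in\partial^\circ f_{\bar x}(\bar x)+N(\bar x,\Omega).
\end{equation}
\end{Definition}

The next theorem restates the results of \cite{BQTT} in this terminology. In it, $\WMin$ and $\WMax$ denote the sets of weakly minimal and weakly maximal elements with respect to $K$.

\begin{Theorem}[\cite{BQTT}]\label{thm:source}
Suppose that Assumption \ref{a1} holds.
\begin{enumerate}
\item Every local weakly minimal solution of \eqref{sop} is stationary.
\item Let $Y$ be finite dimensional, let the images of $F$ be compact, and let $\bar x$ be stationary. Then $\bar x$ is $\preceq^{(r)}_K$-stationary in the sense of \cite[Definition 6.7]{BQTT}. This means that $0\in\overline{\conv}\,\Lambda_r+N(\bar x,\Omega)$, where
\begin{align*}
\Lambda_l&:=\bigcup_{\bar y\in\WMin F(\bar x)}\big\{x^*\mid\exists\,y^*\in N(\bar y,F(\bar x)):(x^*,y^*)\in G_{\bar y}\big\},\\
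G_{\bar y}&:=\overline{\conv}\bigcup_{\substack{\bar z\in F(\bar x)\cap(\bar y-\bd K)\\ z^*\in\partial\Psi_e(\bar z-\bar y)}}D^*F(\bar x,\bar z)(z^*)\times\{-z^*\},\\
\Lambda_u&:=-\bigcup_{\bar y\in\WMax F(\bar x)}D^*F(\bar x,\bar y)[H_{\bar y}],\\
H_{\bar y}&:=-\overline{\conv}\bigcup_{\bar z\in F(\bar x)\cap(\bar y+\bd K)}\partial\Psi_e(\bar y-\bar z)\cap N(\bar z,F(\bar x)).
\end{align*}
\end{enumerate}
\end{Theorem}

Indeed, a local weakly minimal solution $\bar x$ minimizes $f_{\bar x}$ locally on $\Omega$ by \cite[Theorem 6.4]{BQTT}, which gives (i). By \cite[Corollaries 4.11 and 5.6]{BQTT}, the convex set $\overline{\conv}\,\Lambda_r$ contains the limiting subdifferential of $f_{\bar x}$ at $\bar x$, and therefore $\partial^\circ f_{\bar x}(\bar x)$. This gives (ii). The same argument applies to an Asplund space $Y$ under the hypotheses of \cite[Theorems 4.8 and 5.3]{BQTT}. It thus suffices to compute points that satisfy \eqref{eq:stat}. The following example shows why this needs care.

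\begin{Example}\label{ex}
Let $\Omega=[-1,1]$, $K=\R^2_+$, $e=(1,1)$, $r=l$ and
\[
F(x):=\{(2x,2x),\,(x,1-x)\}.
\]
If $0<z\le1/4$, then $f_z(x)=\max\{2(x-z),|x-z|\}$ for $x$ near $z$, so $z$ is stationary. Moreover, $F(z/4)\prec^{(l)}_KF(z)$, since $(z/2,z/2)$ lies strictly below both points of $F(z)$. Hence $x_k:=4^{-k}$, $k\ge1$, is a strictly descending sequence of stationary points. Its limit is not stationary, because $f_0(x)=2x$ near $0$.
\end{Example}

In this example, $f_{x_k}$ converges uniformly to $f_0$, but the gradients that make $x_k$ stationary are confined to shrinking intervals. The remedy is to average the gradients at a fixed scale before taking their convex hull. By \eqref{eq:grad}, the averaged gradients depend only on function values.

\begin{Definition}\label{def:crit}
Let $0<\delta,\nu\le\delta_0$, $\eps>0$ and $x,z\in\Omega$, and consider the compact convex set
\begin{equation}\label{eq:C}
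C:=\conv\{\nabla f_z^\nu(w)\mid w\in x+\delta\B\}.
\end{equation}
We call $x$ \emph{$(\delta,\eps,\nu)$-critical for $f_z$} if there exist $g\in C$, $p\in\Omega\cap(x+\delta\B)$ and $a\in N(p,\Omega)$ with $\|g+a\|\le\eps$. We put
\[
S(\delta,\eps,\nu):=\{x\in\Omega\mid x\text{ is }(\delta,\eps,\nu)\text{-critical for }f_x\}.
\]
\end{Definition}

\begin{Theorem}\label{thm:closed}
Suppose that Assumption \ref{a1} holds.
\begin{enumerate}
\item Each set $S(\delta,\eps,\nu)$ is closed.
\item A point $\bar x\in\Omega$ is stationary if and only if there is a sequence $(\delta_j,\eps_j,\nu_j)\to0$ such that $\bar x\in S(\delta_j,\eps_j,\nu_j)$ for all large $j$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(i) Let $x_k\in S(\delta,\eps,\nu)$ converge to $\bar x$, and let $g_k,p_k,a_k$ be as in Definition \ref{def:crit}. By Carath\'eodory's theorem,
\[
g_k=\sum_{i=0}^n\lambda_{ik}\nabla f^\nu_{x_k}(w_{ik})
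\]
with convex weights $\lambda_{ik}$ and points $w_{ik}\in x_k+\delta\B$. As $\|a_k\|\le L+\eps$, we may assume that $\lambda_{ik},w_{ik},p_k$ and $a_k$ converge. The last expression in \eqref{eq:grad} and Proposition \ref{prop:f}(ii) show that $(z,w)\mapsto\nabla f_z^\nu(w)$ is continuous. Since the graph of $N(\cdot,\Omega)$ is closed, the limits certify that $\bar x\in S(\delta,\eps,\nu)$.

(ii) Let $\bar x\in S(\delta_j,\eps_j,\nu_j)$, with associated $g_j,p_j,a_j$. Along a subsequence, $a_j\to a\in N(\bar x,\Omega)$ and $g_j\to-a$. Fix $\eta>0$. For large $j$, all gradients of $f_{\bar x}$ in $\bar x+(\delta_j+\nu_j)\B$ belong to the closed convex set $\partial^\circ f_{\bar x}(\bar x)+\eta\B$. By \eqref{eq:grad}, so does $g_j$. Hence $-a\in\partial^\circ f_{\bar x}(\bar x)$.

Conversely, let $a\in N(\bar x,\Omega)$ with $-a\in\partial^\circ f_{\bar x}(\bar x)$, and fix $\delta$ and $\eps$. Then $-a$ is within $\eps/2$ of a convex combination of finitely many gradients $\nabla f_{\bar x}(w_i)$, where the $w_i\in\bar x+\delta\B$ are Lebesgue points of $\nabla f_{\bar x}$. At these points, $\nabla f^\nu_{\bar x}(w_i)\to\nabla f_{\bar x}(w_i)$ as $\nu\downarrow0$. Thus $\bar x\in S(\delta,\eps,\nu)$ for all small $\nu$.
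\end{proof}

\begin{Remark}\label{rem:near}
Let $\Omega$ be compact and $(\delta_j,\eps_j,\nu_j)\to0$. The sets $\bigcap_{j\le J}S(\delta_j,\eps_j,\nu_j)$ are then compact and decrease to a set of stationary points. So, for each $\eta>0$, there is a $J$, depending on the problem, such that every point of the $J$th set is within $\eta$ of a stationary point. This is why we aim at points that are critical at many scales at once.
\end{Remark}

\section{A Trial Step at a Given Scale}\label{sec:trial}

We extend $\delta_0$ to a nonincreasing sequence of positive radii $\delta_j\to0$ and put
\[
\eps_j:=2^{-j}L,\qquad \nu_j:=2^{-12-3j}\delta_j,\qquad S_j:=S(\delta_j,\eps_j,\nu_j)\qquad(j=0,1,\dots).
\]
We refer to $j$ as the level, and we write \emph{$j$-critical} for $(\delta_j,\eps_j,\nu_j)$-critical. The information that we need about the problem is the following.

\begin{Assumption}\label{a2}
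We know $L$, and we can compute nearest points in $\Omega$. If $\Omega$ is treated as a convex set, we can also project onto its intersections with balls. Furthermore, we know a number $\sigma\ge L$ such that, for every level $j$, every $z\in\Omega$ and every $w\in\Omega+\delta_0\B$, we can obtain
\begin{enumerate}
\item a number $\tilde f_z(w)$ with $|\tilde f_z(w)-f_z(w)|\le L\nu_j$;
\item a random vector $g$ that satisfies, conditionally on the past,
\[
\|\E g-\nabla f_z^{\nu_j}(w)\|\le\eps_j/128,\qquad \E\|g\|^2\le\sigma^2 .
\]
\end{enumerate}
Each request of type (i) or (ii) counts as one oracle call.
\end{Assumption}

These oracles exist in two natural situations. The second requires no derivatives.

\begin{Proposition}\label{prop:oracle}
Suppose that Assumption \ref{a1} holds.
\begin{enumerate}
\item If $f_z$ can be evaluated, together with its gradient almost everywhere, then the oracles of Assumption \ref{a2} are available with $\sigma=L$.
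\item Suppose that, for all $x\in U$ and $\eta>0$, we can compute a finite set $F_\eta(x)$ with $\haus(F_\eta(x),F(x))\le\eta$. Then the oracles are available with $\sigma=2\sqrt n\,L$, and each call uses at most three such sets.
\end{enumerate}
\end{Proposition}

\begin{proof}
We drop the index $j$. For (i), take $g:=\nabla f_z(w+\nu\xi)$ and use \eqref{eq:grad}.

For (ii), let $\eta:=\nu\eps/(256\,n\,\ell_\Psi)$ and $\tilde f_z(w):=d_r(F_\eta(w),F_\eta(z))$. By Proposition \ref{prop:f}(i), the error is at most $\nu\eps/(128n)\le L\nu$. Following \cite{Shamir}, put
\[
g:=\frac n{2\nu}\big(\tilde f_z(w+\nu\omega)-\tilde f_z(w-\nu\omega)\big)\,\omega,
\]
and let $g^0$ be the same expression with $f_z$ in place of $\tilde f_z$. Then $\|g-g^0\|\le\eps/128$, and $\E g^0=\nabla f_z^\nu(w)$ by \eqref{eq:grad}. The function $\omega\mapsto(f_z(w+\nu\omega)-f_z(w-\nu\omega))/(2\nu)$ is odd and has Lipschitz constant $L$. For $n\ge2$, the Poincar\'e inequality on the sphere therefore gives $\E\|g^0\|^2\le n^2L^2/(n-1)\le2nL^2$. For $n=1$, we have $\|g^0\|\le L$. In both cases $(\E\|g\|^2)^{1/2}\le\sqrt{2n}\,L+L/128\le2\sqrt n\,L$.
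\end{proof}

\begin{Remark}
If $F$ is given by $p$ Lipschitzian selections, one value of $f_z$ costs $p^2$ evaluations of $\Psi_e$, and no enumeration of the partition set of \cite{BQT} is involved. For infinite images, the sets $F_\eta(x)$ grow as $\eta$ decreases. Our bounds count oracle calls and not the work inside them.
\end{Remark}

The trial step is stated in Algorithm \ref{alg:trial}. For convex $\Omega$, it is a single round of online gradient descent \cite{Zinkevich} over feasible displacements. For general $\Omega$, it takes many short rounds along a possibly infeasible path, and it keeps one normal vector fixed during each round. Ties are always broken by a measurable rule.

\begin{algorithm}[H]
\caption{Trial step at $x\in\Omega$, with reference point $z\in\Omega$ and level $j$}\label{alg:trial}
\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item Put $\delta:=\delta_j$, $\eps:=\eps_j$, $\theta:=2^{-j}$, $\tau:=\theta\delta/16$, $T:=\lceil(128\sigma/\eps)^2\rceil$ and
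\[
\begin{array}{llll}
M:=1,&\rho:=\delta,&V:=(\Omega-x)\cap\rho\B&\text{in the convex case},\\[2pt]
M:=8\theta^{-2},&\rho:=\theta\tau,&V:=\rho\B&\text{in the general case}.
\end{array}
\]
Put $\lambda:=\rho/(2\sigma\sqrt T)$ and $w_0:=x$.
\item For $i=0,\dots,M-1$, perform the following round.
\begin{enumerate}[label=(\alph*)]
\item Choose $p_i\in P_\Omega(w_i)$ and put $a_i:=L(w_i-p_i)/\sqrt{\|w_i-p_i\|^2+\tau^2}$.
\item Put $v_1:=0$. For $t=1,\dots,T$, draw $s_t$ uniformly from $[0,1]$, request a random vector $g_t$ at $w_i+s_tv_t$, and put
\[
v_{t+1}:=P_V\big(v_t-\lambda(g_t+a_i)\big).
\]
\item Choose $v\in\{v_1,\dots,v_T\}$ with the least value of $\tilde f_z(w_i+v)+\langle a_i,v\rangle$, and put $w_{i+1}:=w_i+v$.
\end{enumerate}
\item Choose $p\in P_\Omega(w_M)$. The trial \emph{succeeds}, with output $p$, if $\tilde f_z(p)\le\tilde f_z(x)-\eps\delta/16$. Otherwise it \emph{fails}.
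\end{enumerate}
\end{algorithm}

For the rest of this section, Assumptions \ref{a1} and \ref{a2} are in force. We keep the notation of Algorithm \ref{alg:trial}, write $\nu:=\nu_j$, and let $C$ be the set \eqref{eq:C}.

In the convex case, $a_0=0$ and $p=w_1\in x+V$. In the general case, $M\rho=\delta/2$, so the points $w_i$ and $w_i+sv_t$, $s\in[0,1]$, are within $\delta/2$ of $x$. Since $x\in\Omega$, their nearest points in $\Omega$ are within $\delta$ of $x$. Thus, in both cases, all points used by the trial lie in $x+\delta\B$. Moreover, $a_i\in N(p_i,\Omega)$ and $\|a_i\|\le L$. Finally, $\rho\ge\theta^2\delta/16$ and Lemma \ref{lem:smooth} give
\begin{equation}\label{eq:err}
|\tilde f_z-f_z^\nu|\le2L\nu=2^{-11}\eps\theta^2\delta\le\frac{\eps\rho}{128}\le\frac{\eps\delta}{128}.
\end{equation}

\begin{Lemma}\label{lem:comp}
Suppose that $x$ is not $j$-critical for $f_z$. Then, for every round $i$, there is a vector $v^*\in V$, determined by the data at the start of that round, such that
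\begin{equation}\label{eq:comp}
\forall\,g\in C:\quad\langle g+a_i,v^*\rangle\le-\eps\rho .
\end{equation}
\end{Lemma}

\begin{proof}
In the general case, let $c$ be the element of least norm in $C+a_i$. We have $\|c\|>\eps$, because $a_i\in N(p_i,\Omega)$ and $p_i\in\Omega\cap(x+\delta\B)$. Since $\langle g+a_i,c\rangle\ge\|c\|^2$ for all $g\in C$, we can take $v^*:=-\rho c/\|c\|$.

In the convex case, let $v^*$ minimize $v\mapsto\max_{g\in C}\langle g,v\rangle+\eps\|v\|$ on $V$. If $\|v^*\|<\delta$, then $v^*$ also minimizes this convex function on $\Omega-x$. This gives $0\in C+\eps\B+N(x+v^*,\Omega)$, so $x$ would be $j$-critical. Therefore $\|v^*\|=\delta=\rho$. The minimal value is nonpositive because $0\in V$, and \eqref{eq:comp} follows.
\end{proof}

The algorithm does not know $v^*$. The next lemma, which adapts the argument of \cite{CMO}, shows that a round does almost as well as this vector.

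\begin{Lemma}\label{lem:regret}
Suppose that $x$ is not $j$-critical for $f_z$, and define
\begin{align*}
\psi_i(v)&:=f_z^\nu(w_i+v)-f_z^\nu(w_i)+\langle a_i,v\rangle,\\
Z_i&:=\max\{0,\;\psi_i(w_{i+1}-w_i)+\eps\rho\}.
\end{align*}
Then $\E Z_i\le\eps\rho/16$ for every round $i$.
\end{Lemma}

\begin{proof}
We condition on the past at the start of round $i$ and take $v^*$ from Lemma \ref{lem:comp}. Put
\[
m_t:=\int_0^1\nabla f_z^\nu(w_i+sv_t)\,ds\in C,
\]
and let $\bar g_t$ be the conditional expectation of $g_t$ just before $s_t$ is drawn. By Assumption \ref{a2}, $\|\bar g_t-m_t\|\le\eps/128$. Since $\psi_i(v_t)=\langle m_t+a_i,v_t\rangle$, we can write
\begin{equation}\label{eq:dec}
\begin{split}
\psi_i(v_t)={}&\langle m_t+a_i,v^*\rangle+\langle m_t-\bar g_t,v_t-v^*\rangle\\
&+\langle g_t+a_i,v_t-v^*\rangle+\langle\bar g_t-g_t,v_t-v^*\rangle .
\end{split}
\end{equation}
We estimate the four terms in turn, using $\|v_t-v^*\|\le2\rho$.
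\begin{itemize}
\item The first is at most $-\eps\rho$, by \eqref{eq:comp}.
\item The second is at most $\eps\rho/64$.
\item As $P_V$ is nonexpansive,
\[
\|v_{t+1}-v^*\|^2\le\|v_t-v^*\|^2-2\lambda\langle g_t+a_i,v_t-v^*\rangle+\lambda^2\|g_t+a_i\|^2 .
\]
Hence the sum over $t$ of the third terms is at most
\[
R:=\frac{\rho^2}{2\lambda}+\frac\lambda2\sum_{t=1}^T\|g_t+a_i\|^2 .
\]
From $\E\|g_t+a_i\|^2\le4\sigma^2$ and the choice of $\lambda$, we get $\E R\le2\rho\sigma\sqrt T$.
\item The fourth terms are martingale differences with second moments at most $4\rho^2\sigma^2$. Their sum $W$ therefore satisfies $\E|W|\le2\rho\sigma\sqrt T$.
\end{itemize}
By \eqref{eq:err}, the choice in Step 2(c) gives $\psi_i(w_{i+1}-w_i)\le\min_{t\le T}\psi_i(v_t)+\eps\rho/64$. Averaging \eqref{eq:dec} over $t$, we obtain $Z_i\le\eps\rho/32+(R+|W|)/T$. Consequently,
\[
\E Z_i\le\frac{\eps\rho}{32}+\frac{4\rho\sigma}{\sqrt T}\le\frac{\eps\rho}{16}.\qedhere
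\]
\end{proof}

\begin{Theorem}\label{thm:trial}
Suppose that Assumptions \ref{a1} and \ref{a2} hold. Algorithm \ref{alg:trial} makes at most $2MT+2$ oracle calls and has the following properties.
\begin{enumerate}
\item If it succeeds, then $p\in\Omega$, $\|p-x\|\le\delta_j$ and $f_z(p)\le f_z(x)-\eps_j\delta_j/32$.
\item If $x$ is not $j$-critical for $f_z$, then it succeeds with probability at least $1/2$, conditionally on the past.
\end{enumerate}
\end{Theorem}

\begin{proof}
Each round makes $2T$ calls, and Step 3 makes two. Statement (i) follows from Step 3, because the two values used there have a total error of at most $2L\nu\le\eps\delta/128$.

For (ii), Lemma \ref{lem:regret} and Markov's inequality show that
\begin{equation}\label{eq:event}
\sum_{i=0}^{M-1}Z_i\le\frac{M\eps\rho}8
\end{equation}
with probability at least $1/2$. We claim that \eqref{eq:event} implies
\begin{equation}\label{eq:gain}
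f_z^\nu(p)\le f_z^\nu(x)-\eps\delta/8 .
\end{equation}
This suffices, since \eqref{eq:err} then gives $\tilde f_z(p)-\tilde f_z(x)\le-\eps\delta/8+\eps\delta/64\le-\eps\delta/16$.

In the convex case, $f_z^\nu(p)-f_z^\nu(x)=\psi_0(w_1-w_0)\le-\eps\delta+Z_0\le-7\eps\delta/8$. In the general case, consider
\[
\Phi(w):=f_z^\nu(w)+L\sqrt{\dist(w,\Omega)^2+\tau^2}.
\]
The function $w\mapsto L\sqrt{\|w-p_i\|^2+\tau^2}$ majorizes the second summand and agrees with it at $w_i$. Its gradient at $w_i$ is $a_i$, and its Hessian has norm at most $L/\tau$ everywhere. Since $L\rho/\tau=\eps$, it follows that
\[
\Phi(w_{i+1})-\Phi(w_i)\le\psi_i(w_{i+1}-w_i)+\frac{L\rho^2}{2\tau}\le-\frac{\eps\rho}2+Z_i .
\]
We add these inequalities and use \eqref{eq:event} and $M\rho=\delta/2$. The result is $\Phi(w_M)\le\Phi(x)-3\eps\delta/16$. Now $\Phi(x)=f_z^\nu(x)+L\tau=f_z^\nu(x)+\eps\delta/16$, while
\[
f_z^\nu(p)\le f_z^\nu(w_M)+L\dist(w_M,\Omega)\le\Phi(w_M).
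\]
This proves \eqref{eq:gain}.
\end{proof}

\section{A Descent Method for Set Optimization Problems}\label{sec:method}

Algorithm \ref{alg:main} runs through the levels from coarse to fine, and it returns to level $0$ after every move. It has two variants. The \emph{descent variant} uses only the current iterate as reference point. The \emph{anchored variant} also uses the starting point.

\begin{algorithm}[H]
\caption{Multiscale method for \eqref{sop}}\label{alg:main}
\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item Choose $x_0\in\Omega$ and $\gamma\in(0,1)$. Put $k:=0$ and $q:=0$.
\item Put $j:=0$. Put $A_k:=\{x_k\}$ in the descent variant, and $A_k:=\{x_k,x_0\}$ in the anchored variant.
\item For each $z\in A_k$, perform the following \emph{test}: increase $q$ by one, and run Algorithm \ref{alg:trial} at $x_k$, with reference point $z$ and level $j$, up to $\lceil\log_2(2q^2/\gamma)\rceil$ times. As soon as a trial succeeds, with output $p$, put $x_{k+1}:=p$ and $j_k:=j$, increase $k$ by one, and go to Step 2.
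\item Increase $j$ by one and go to Step 3.
\end{enumerate}
\end{algorithm}

If iteration $k$ is never completed, we put $x_{k'}:=x_k$ for all $k'>k$. A test fails if all of its trials fail. We call it \emph{erroneous} if it fails although $x_k$ is not $j$-critical for $f_z$.

\begin{Lemma}\label{lem:errors}
Suppose that Assumptions \ref{a1} and \ref{a2} hold. With probability at least $1-\gamma$, no test is erroneous. Almost surely, only finitely many tests are erroneous.
\end{Lemma}

\begin{proof}
By Theorem \ref{thm:trial}(ii), the $q$th test is erroneous with probability at most $\gamma/(2q^2)$. The sum of these numbers is less than $\gamma$. The union bound and the Borel--Cantelli lemma give the two statements.
\end{proof}

The largest possible improvement on the starting point is measured by
\[
\Delta:=-\inf_{x\in\Omega}f_{x_0}(x).
\]
It is finite if $\Omega$ is bounded. By the monotonicity of $\Psi_e$, it is also finite if $F(\Omega)\subseteq-\mu e+K$ for some $\mu\in\R$. We come to our main result.

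\begin{Theorem}\label{thm:main}
Suppose that Assumptions \ref{a1} and \ref{a2} hold and that $\Delta<+\infty$. Then both variants of Algorithm \ref{alg:main} have the following properties.
\begin{enumerate}
\item All iterates belong to $\Omega$. For each completed iteration $k$, we have $\|x_{k+1}-x_k\|\le\delta_{j_k}$,
\begin{equation}\label{eq:merit}
f_{x_0}(x_{k+1})\le f_{x_0}(x_k)-\eps_{j_k}\delta_{j_k}/32,
\end{equation}
and $F(x_{k+1})\prec^{(r)}_KF(x_0)$. In the descent variant, also $F(x_{k+1})\prec^{(r)}_KF(x_k)$.
\item For every $J$, there is a first iteration $k(J)$ in which all tests of the levels $0,\dots,J$ fail. With $\kappa:=1+32\Delta/(\delta_J\eps_J)$, the number of oracle calls up to the end of these tests is at most
\begin{equation}\label{eq:cost}
c_0\,\kappa\,\Big(\frac{\sigma}{\eps_J}\Big)^{2}\Big(\frac L{\eps_J}\Big)^{s}\log\frac{2(J+1)\kappa}{\gamma}.
\end{equation}
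Here $c_0$ is an absolute constant, $s=0$ in the convex case, and $s=2$ in the general case. With probability at least $1-\gamma$,
\[
\forall\,J:\quad x_{k(J)}\in S_0\cap S_1\cap\dots\cap S_J .
\]
\item Almost surely, every accumulation point of $(x_k)$ is stationary for \eqref{sop}.
\end{enumerate}
\end{Theorem}

\begin{proof}
(i) We apply Theorem \ref{thm:trial}(i) to the successful trial of iteration $k$. It gives feasibility and the bound on the step. If the reference point is $x_0$, it gives \eqref{eq:merit} directly. If the reference point is $x_k$, it gives $f_{x_k}(x_{k+1})\le-\eps_{j_k}\delta_{j_k}/32$, and \eqref{eq:merit} follows from
\[
f_{x_0}(x_{k+1})\le f_{x_k}(x_{k+1})+f_{x_0}(x_k).
\]
In particular, $f_{x_0}(x_{k+1})<0$. Both set inequalities now follow from Proposition \ref{prop:f}(iii).

(ii) The products $\eps_j\delta_j$ decrease with $j$. So, by \eqref{eq:merit},
\begin{equation}\label{eq:count}
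\text{at most $\kappa-1$ iterations of the whole run are completed with }j_k\le J .
\end{equation}
Hence $k(J)$ exists, and $k(J)+1\le\kappa$. Up to the moment in question, each iteration performs at most two tests at each of the levels $0,\dots,J$, and no others. Thus $q\le2(J+1)\kappa$, and each test consists of $O(\log(2(J+1)\kappa/\gamma))$ trials. A trial of level $j$ makes $O((\sigma/\eps_j)^2(L/\eps_j)^s)$ calls. These bounds grow geometrically in $j$, so their sum over $j\le J$ has the order of the last one. This proves \eqref{eq:cost}. If no test is erroneous, the failed tests with $z=x_{k(J)}$ show that $x_{k(J)}\in S_j$ for all $j\le J$. It remains to apply Lemma \ref{lem:errors}.

(iii) By Lemma \ref{lem:errors}, we may assume that only finitely many tests are erroneous. Suppose first that some iteration $k$ is never completed. Then $x_k$ is the only accumulation point, and the tests with $z=x_k$ fail at all levels. Therefore $x_k\in S_j$ for all large $j$, and $x_k$ is stationary by Theorem \ref{thm:closed}(ii).

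Suppose now that all iterations are completed, and let $\bar x$ be an accumulation point. Fix a level $j$. By \eqref{eq:count}, we have $j_k>j$ for all large $k$. In these iterations, the test of level $j$ with $z=x_k$ is performed and fails. Hence $x_k\in S_j$ for all large $k$. Since $S_j$ is closed by Theorem \ref{thm:closed}(i), we get $\bar x\in S_j$. As $j$ was arbitrary, $\bar x$ is stationary by Theorem \ref{thm:closed}(ii).
\end{proof}

\begin{Remark}
For convex $\Omega$ and $\Delta\ge\delta_J\eps_J$, the bound \eqref{eq:cost} is $\tilde O(\Delta L^2\delta_J^{-1}\eps_J^{-3})$ in the situation of Proposition \ref{prop:oracle}(i), and $\tilde O(n\Delta L^2\delta_J^{-1}\eps_J^{-3})$ in that of Proposition \ref{prop:oracle}(ii). These are the orders obtained in \cite{Zhang,Davis} and \cite{KS}, respectively, for one scalar function at one scale.
\end{Remark}

\begin{Remark}
The proofs of Theorems \ref{thm:closed}, \ref{thm:trial} and \ref{thm:main} use the set relation only through Proposition \ref{prop:f}. They therefore also cover the relation in which $\preceq^{(l)}_K$ and $\preceq^{(u)}_K$ are required together, if $f_z$ and \eqref{eq:stat} are defined through $\max\{d_l,d_u\}$.
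\end{Remark}

For compact images, more can be said about the points that are found.

\begin{Corollary}\label{cor:compact}
In addition to the hypotheses of Theorem \ref{thm:main}, let the images of $F$ be compact.
\begin{enumerate}
\item If $Y$ is finite dimensional, then almost surely every accumulation point is $\preceq^{(r)}_K$-stationary in the sense of \cite[Definition 6.7]{BQTT}.
\item If $\Omega$ and all the functionals $f_z$, $z\in\Omega$, are convex, then almost surely every accumulation point is a weakly minimal solution of \eqref{sop}.
\item Let $\hat x\in\Omega$ be such that no $x\in\Omega$ with $0<\|x-\hat x\|\le2\delta_0$ satisfies $F(x)\preceq^{(r)}_KF(\hat x)$, and let $0<\eta\le\delta_0$. If $x_0$ is close enough to $\hat x$, then $\|x_k-\hat x\|<\eta$ for all $k$.
\end{enumerate}
\end{Corollary}

\begin{proof}
Statement (i) follows from Theorem \ref{thm:source}(ii). For the other two, note that the suprema and infima in $d_r$ are now attained. Hence $F(x)\prec^{(r)}_KF(z)$ implies $f_z(x)<0$, and $f_z(x)\le0$ implies $F(x)\preceq^{(r)}_KF(z)$.

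In (ii), a stationary point $\bar x$ minimizes $f_{\bar x}$ on $\Omega$. So $f_{\bar x}\ge0$ on $\Omega$, and $\bar x$ is weakly minimal.

In (iii), $f_{\hat x}$ is positive on the compact set $\{x\in\Omega\mid\eta\le\|x-\hat x\|\le2\delta_0\}$. By Proposition \ref{prop:f}(ii), so is $f_{x_0}$ when $x_0$ is close to $\hat x$. The iterates cannot enter this set, because $f_{x_0}(x_k)\le0$. They cannot jump over it, because the steps have length at most $\delta_0$.
\end{proof}

Conditions on $F$ for the convexity required in (ii) are given in \cite[Theorem 3.8]{BQTT}. Statement (iii) shows that, with $\delta_0$ small, every local strictly minimal solution can be approximated by the method. This includes the solution in \cite[Example 6.8]{BQTT}, which is not stationary for the vector approach.

\section{Convergence of the Whole Sequence for Definable Problems}\label{sec:tame}

The usual proof of convergence for analytic or definable data \cite{Kurdyka,AMA} needs a single function whose slope controls the steps. The moving functionals $f_{x_k}$ do not provide one. In the anchored variant, the tests with $z=x_0$ control the length of the sequence, while the tests with $z=x_k$ make its limit stationary.

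\begin{Assumption}\label{a3}
The radii are $\delta_j=4^{-j}\delta_0$. The set $\Omega$ and the function $h:=f_{x_0}$ are definable, and the level set $Q:=\{x\in\Omega\mid h(x)\le0\}$ is bounded.
\end{Assumption}

The function $h$ is definable whenever $Y=\R^m$ and $\Omega$, $K$ and $\gph F$ are definable. Note also that $Q$ is compact, so $\Delta<+\infty$.

For $x\in\Omega$, let $\vartheta(x)$ be the least $\theta\in[0,1]$ for which there exist convex weights $\lambda_0,\dots,\lambda_n$ and vectors $w_i,g_i,p,a$ with
\begin{equation}\label{eq:cert}
\begin{gathered}
\|w_i-x\|\le2\delta_0\theta^2,\quad g_i\in\partial^\circ h(w_i)\quad(i=0,\dots,n),\\
p\in\Omega,\quad\|p-x\|\le2\delta_0\theta^2,\quad a\in N(p,\Omega),\quad
\Big\|\sum_{i=0}^n\lambda_ig_i+a\Big\|\le L\theta .
\end{gathered}
\end{equation}
The value $\theta=1$ is always admissible. In \eqref{eq:cert} we have $\|g_i\|\le L$ and $\|a\|\le2L$, and the graphs of $\partial^\circ h$ and $N(\cdot,\Omega)$ are closed and definable. Hence the admissible pairs $(x,\theta)$ form a closed definable set, and $\vartheta$ is well defined, lower semicontinuous and definable. By \eqref{eq:grad}, Carath\'eodory's theorem and $\delta_j+\nu_j\le2\delta_04^{-j}$,
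\begin{equation}\label{eq:theta}
x\text{ is $j$-critical for }h\quad\Longrightarrow\quad\vartheta(x)\le2^{-j}.
\end{equation}

The following inequality is of Kurdyka--{\L}ojasiewicz type. As in \cite{Kurdyka,BDLS}, it is proved by differentiating along definable curves.

\begin{Lemma}\label{lem:kl}
Suppose that Assumptions \ref{a1} and \ref{a3} hold, and let $c\in\R$. Then there are $\eta>0$ and a nondecreasing function $\chi:(0,\eta)\to(0,1]$ with $\int_0^\eta dt/\chi(t)<+\infty$ such that
\[
x\in Q,\quad0<h(x)-c<\eta\quad\Longrightarrow\quad\vartheta(x)\ge\chi(h(x)-c).
\]
\end{Lemma}

\begin{proof}
We decrease $\eta$ finitely many times without further notice. Since $h(Q)$ is definable, the interval $(c,c+\eta)$ is either disjoint from $h(Q)$ or contained in it. In the first case we take $\chi:=1$. In the second case, put
\[
\chi(t):=\min\{\vartheta(x)\mid x\in Q,\ h(x)=c+t\}.
\]
This function is definable, so it has a limit as $t\downarrow0$. If the limit is positive, we replace $\chi$ by a small positive constant. Assume therefore that the limit is $0$. Then $\chi$ is $C^1$ and nondecreasing on $(0,\eta)$.

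Choose definably a minimizer $x(t)$, together with $\lambda_i(t),w_i(t),g_i(t),p(t),a(t)$ that satisfy \eqref{eq:cert} for $x=x(t)$ and $\theta=\chi(t)$. We may assume that these curves and the functions $h\circ w_i$ are $C^1$, and that the coordinates of $x(\cdot)$ are monotone. Apply Theorem \ref{thm:proj} to $h$, extended by $+\infty$ outside $U$, and to the indicator function of $\Omega$. For small $t$, each of the curves $w_i$ and $p$ stays in one manifold of the corresponding partition. Thus
\begin{equation}\label{eq:chain}
(h\circ w_i)'=\langle g_i,w_i'\rangle,\qquad\langle a,p'\rangle=0 .
\end{equation}

Put $b:=2\delta_0\chi^2$. If $\alpha$ is a definable function with $|\alpha|\le b$, then $b\pm\alpha$ are nonnegative, definable and tend to $0$ as $t\downarrow0$. They are therefore nondecreasing near $0$, which means that $|\alpha'|\le b'$ there. We apply this observation to the coordinates of $w_i-x$ and $p-x$, and to $(h\circ w_i-h\circ x)/L$. Since $h(x(t))=c+t$, we obtain
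\begin{equation}\label{eq:close}
\|w_i'-x'\|\le\sqrt n\,b',\qquad\|p'-x'\|\le\sqrt n\,b',\qquad|(h\circ w_i)'-1|\le Lb' .
\end{equation}
From \eqref{eq:chain}, \eqref{eq:close}, $\|g_i\|\le L$ and $\|a\|\le2L$, we get
\begin{align*}
1-Lb'&\le\sum_{i=0}^n\lambda_i\langle g_i,w_i'\rangle+\langle a,p'\rangle\\
&\le\Big\langle\sum_{i=0}^n\lambda_ig_i+a,\;x'\Big\rangle+3L\sqrt n\,b'
\le L\chi\|x'\|+3L\sqrt n\,b' .
\end{align*}
As $b'=4\delta_0\chi\chi'\ge0$, this yields
\[
1\le L\chi\big(\|x'\|+16\sqrt n\,\delta_0\,\chi'\big).
\]
Hence $\chi>0$ and $1/\chi\le L(\|x'\|+16\sqrt n\,\delta_0\chi')$. The right-hand side is integrable on $(0,\eta)$, because $\chi$ and the coordinates of $x(\cdot)$ are monotone and bounded.
\end{proof}

\begin{Theorem}\label{thm:tame}
Suppose that Assumptions \ref{a1}, \ref{a2} and \ref{a3} hold, and let $(x_k)$ be generated by the anchored variant of Algorithm \ref{alg:main}. Then, almost surely,
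\[
\sum_{k=0}^\infty\|x_{k+1}-x_k\|<+\infty,
\]
and $(x_k)$ converges to a stationary point $\bar x$ of \eqref{sop}. Moreover, either $\bar x=x_0$ or $F(\bar x)\prec^{(r)}_KF(x_0)$.
\end{Theorem}

\begin{proof}
We may assume that only finitely many tests are erroneous. If some iteration is never completed, the sum is trivially finite. Otherwise, $h(x_k)$ decreases strictly to a finite limit $c$ by \eqref{eq:merit}, all iterates lie in $Q$, and $j_k\to\infty$ by \eqref{eq:count}. Put $t_k:=h(x_k)-c>0$, and take $\eta$ and $\chi$ from Lemma \ref{lem:kl}.

For all large $k$, we have $t_k<\eta$ and $j_k\ge1$, and the test of level $j_k-1$ with $z=x_0$ fails in iteration $k$ without being erroneous. So $x_k$ is $(j_k-1)$-critical for $h$. Lemma \ref{lem:kl} and \eqref{eq:theta} give
\[
\chi(t_k)\le\vartheta(x_k)\le2^{1-j_k}=2\eps_{j_k}/L .
\]
Using Theorem \ref{thm:main}(i) and the monotonicity of $\chi$, we conclude that
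\[
\|x_{k+1}-x_k\|\le\delta_{j_k}\le\frac{32(t_k-t_{k+1})}{\eps_{j_k}}
\le\frac{64}{L}\,\frac{t_k-t_{k+1}}{\chi(t_k)}
\le\frac{64}L\int_{t_{k+1}}^{t_k}\frac{dt}{\chi(t)} .
\]
These integrals have a finite sum. Thus $(x_k)$ has finite length and converges to some $\bar x\in\Omega$, which is stationary by Theorem \ref{thm:main}(iii). If iteration $0$ is completed, then $f_{x_0}(\bar x)\le f_{x_0}(x_1)<0$, and Proposition \ref{prop:f}(iii) applies. If it is not, then $\bar x=x_0$.
\end{proof}

In finite dimensions, the hypotheses can be stated directly in terms of the data.

\begin{Corollary}
Suppose that Assumptions \ref{a1} and \ref{a2} hold with $Y=\R^m$ and $\delta_j=4^{-j}\delta_0$. Let $\Omega$ and the images of $F$ be compact, and let $\Omega$, $K$ and $\gph F$ be semialgebraic. Then, from every $x_0\in\Omega$, the anchored variant converges almost surely to a point $\bar x$ that is $\preceq^{(r)}_K$-stationary in the sense of \cite[Definition 6.7]{BQTT} and satisfies $F(\bar x)\preceq^{(r)}_KF(x_0)$.
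\end{Corollary}

\begin{proof}
Assumption \ref{a3} is satisfied. Combine Theorems \ref{thm:tame} and \ref{thm:source}(ii).
\end{proof}

\section{Conclusions}\label{sec:concl}

For finite dimensional decision spaces and bounded images, we have shown that the Fermat rule of \cite{BQTT} can be reached by an algorithm, for both the lower and the upper less relation. No smoothness, convexity or finiteness of the images is needed, the feasible set only has to be closed with computable projections, and nothing is assumed about the accumulation points. The method replaces the rule by a sequence of closed conditions and checks them again, from coarse to fine, after every move.

Several questions remain. We proved convergence of the whole sequence only for the anchored variant, and not for the variant in which every image improves on the previous one. We do not know whether the additional factor $\eps^{-2}$ for nonconvex feasible sets is necessary. Our notion of stationarity contains a convex hull, as does that of \cite{BQTT}, and for finitely many smooth selections it can be weaker than the notions of \cite{BQT}. Finally, we have only counted oracle calls, and our constants are not tuned. An efficient treatment of infinite images will require ways of evaluating $d_r$ that exploit the structure of the mapping.

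\end{document}
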